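# Disjunction Codes for Many Users: A Classification of Eventually Periodic Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunction code lets the receiver of a multiple access channel (MAC) compute the component-wise OR of $R$ binary messages of length $\ell$, without feedback and with block error probability at most $\delta$ for all messages. Frey, Bjelaković and Stańczak asked which channels admit such codes at constant rate. For rates that do not deteriorate with $R$, we answer this question for all *eventually periodic* channels. These are the finite-alphabet channels that combine their inputs in a finite commutative monoid and then apply arbitrary memoryless noise.

A finite test divides the non-constant ones into three types. For $\delta\le 1/20$ and $R\ge C\ell^4/\delta$, the optimal block length is $O(\ell+\log\frac1\delta)$ for the first type, $\Theta(\ell\log\frac\ell\delta)$ for the second and $\Omega(R)$ for the third. With common randomness, the third type behaves like the second.

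We prove two further bounds for deterministic codes. Modular adders with prime power modulus require $\Omega(R\ell/\log R)$ channel uses for every $\ell$, so time division is nearly optimal. Every finite-alphabet MAC, symmetric or not, whose output distributions overlap pairwise by a fixed amount requires $\Omega(\ell\log\frac\ell\delta)$ channel uses once $R$ is large in terms of $\ell$ and $\delta$.

## I. Introduction

### A. Motivation

In massive random access, a receiver has to find a few active devices among very many. Frey, Bjelaković and Stańczak [1] reduce this task to a coding problem. They show that $k$ active nodes among $R$ can be identified from $\ell=O(k\log R)$ logical disjunctions of bits held by the nodes. They then assume that the channel can deliver these disjunctions reliably in $O(\ell)$ uses. The code they construct is a repetition code, which has length $O(\ell\log\frac\ell\delta)$ after a union bound over the components. They leave open which channels satisfy their assumption and how to build the codes.

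For fixed $R$, time division already has positive rate. The real question is whether the rate can stay bounded away from zero as $R$ grows. We settle it for a class that contains OR, threshold, collision, clipping and modular adder channels, their parallel combinations, and all of these followed by arbitrary discrete noise.

Apart from the first of our three types, block coding gives no gain in order of magnitude over treating each disjunction separately, provided that $R$ is polynomially large and common randomness is available. The first type is larger than one might expect. It contains channels over which no code of any length computes even one disjunction without error.

### B. Related Work

Coded computation goes back to Körner and Marton [2] and Nazer and Gastpar [3]. We use their principle that a linear code commutes with modular addition. Wang, Jeon and Gastpar [4] compute type-threshold functions, including disjunctions, at non-vanishing rate in Gaussian networks, using interaction and independent sources. Karamchandani, Niesen and Diggavi [5] show that joint coding gives no gain for most pairs of a function and a deterministic two-user channel. Their result does not decide the matter for a given function.

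The closest earlier converse we know is due to Efremenko, Kol and Saxena [6]. They prove that a logarithmic overhead is necessary over the OR channel with bit flips, even with interaction. Their hard task is a union of singletons, so for this channel and constant $\delta$ the order $\ell\log\ell$ goes back to them. A general channel can also carry parity checks that involve all message bits, and the main difficulty is to show when these are useless. We hide them by making a random sum nearly uniform on a subgroup. A related idea appears in reductions to linear sketches [7].

Our bound for modular adders applies the polynomial method of Croot, Lev and Pach [8] and Ellenberg and Gijswijt [9], in the slice rank form due to Tao and with the treatment of prime powers from [10]. It is a close relative of the bound on multicolored sum-free sets in [11, Theorem 1.2]. Our contribution there is the connection to disjunction codes.

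### C. Outline

Section II defines the problem and the three types of channels. Section III constructs the codes, and Section IV proves the classification. Section V treats modular adders at all message lengths. Section VI treats noisy channels without any algebraic structure.

### D. Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Binary vectors of length $\ell$ are identified with subsets of $[\ell]$, so that disjunction is union. The *overlap* of distributions $P,Q$ is $\sum_y\min\{P(y),Q(y)\}$. Unless stated otherwise, $c,C$ and implied constants are positive and depend only on the channel, not on $R$, $\ell$ or $\delta$.

## II. Problem Statement and Objectives

There are $R$ nodes with a common input alphabet $\mathcal X$ of size $q$. The output alphabet $\mathcal Y$ is finite. The channel is memoryless and there is no feedback.

**Definition 1** ([1]). An *$(n,\ell,\delta)$-disjunction code* has encoders $E_r:2^{[\ell]}\to\mathcal X^n$ for $r\in[R]$ and a decoder $\mathcal Y^n\to2^{[\ell]}$. For all messages $x_1,\dots,x_R$, the decoder must return $x_1\cup\dots\cup x_R$ with probability at least $1-\delta$.

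Let $n_{\rm det}=n_{\rm det}(R,\ell,\delta)$ be the least length of such a code. Let $n_{\rm cr}\le n_{\rm det}$ be the least length when encoders and decoder may also use common randomness that is independent of the messages.

**Problem 1.** Determine the channels that have *good disjunction codes*. This means that there is a constant $C$ such that, for every $\delta>0$ and all sufficiently large $\ell$, we have $n_{\rm det}\le C\ell$ for all sufficiently large $R$.

Until Section VI, the output distribution is $W(K)$, where $K=(K_a)_{a\in\mathcal X}$ counts the nodes that send each symbol. There is a silent symbol $0$, and $W$ does not depend on $K_0$. We write $e_a$ for the unit count vectors.

**Definition 2.** The channel is *eventually periodic* if there are integers $g,\tau\ge1$ such that, for all $K$ and $a$,

$$W(K+ge_a)=W(K)\quad\text{whenever }K_a\ge\tau. \tag{1}$$

Its *period* is the least $g$ for which some $\tau$ works. We fix this $g$ and such a $\tau$.

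Thus $W(K)$ depends only on the residues $K_a \bmod g$ and the truncated counts $\min\{K_a,\tau\}$. These data form a finite commutative monoid. Conversely, powers in a finite monoid are eventually periodic, so every channel that first combines its inputs in a finite commutative monoid, with silence as the identity, satisfies (1).

**Definition 3.** An integer $m\ge1$ is *detectable* if $W(K)$ and $W(K+me_a)$ have disjoint supports for some $K$ and $a$. An eventually periodic channel is of

- **type I** if every positive multiple of $g$ is detectable;
- **type III** if $W(K+ge_a)=W(K)$ for all $K$ and $a$;
- **type II** otherwise.

Types I and III exclude each other. By (1), only values of $m$ and $K_a$ below $\tau+g$ need to be checked.

The noiseless OR channel is of type I. If it is followed by a channel with two distinct rows whose supports intersect, it is of type II. Modular adders followed by any noise are of type III.

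**Remark 1.** Let the inputs be binary, with $m$ nodes sending $1$, and let the output consist of two bits. The first is the parity of $m$, flipped with probability $1/10$. The second is $0$ if $m=0$, is $1$ if $m$ is positive and even, and is an independent fair coin if $m$ is odd. This channel has period $2$ and is of type I. However, $1$ is not detectable. Changing the message of one node therefore leaves intersecting output supports, and no zero-error code exists.

## III. Scheme

Assume $R\ge2q(\tau+g)$. We split the nodes into two halves, the *speakers* and the *helpers*, and compute the union of the speakers' messages. The halves then exchange roles. This doubles the length and the error bound, which affects only constants.

Let $\mathcal K$ be the set of count vectors with $K_0=0$ and all entries below $\tau+g$. Suppose that each speaker holds one bit. A *probe* consists of one channel use for each $(K,a)\in\mathcal K\times\mathcal X$. In this use the helpers produce $K$, the speakers holding $1$ send $a$, and all other nodes are silent. If $m$ speakers hold $1$, the probe has output distribution

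$$Q_m=\bigotimes_{(K,a)\in\mathcal K\times\mathcal X}W(K+me_a).$$

**Lemma 1.**

a) If $Q_m=Q_{m'}$, then $m\equiv m'\pmod g$.

b) Unless the channel is of type III, $Q_m\ne Q_0$ for all $m\ge1$.

c) If $m$ is detectable, then $Q_m$ and $Q_0$ have disjoint supports.

*Proof.* By (1), for every $K$ there is $\bar K\in\mathcal K$ with $W(K+K')=W(\bar K+K')$ for all $K'$. This gives c). It also shows that $Q_m=Q_{m'}$ implies $W(K+me_a)=W(K+m'e_a)$ for all $K,a$.

If $m<m'$, it follows that (1) holds with $m'-m$ in place of $g$, for a suitable threshold. It then also holds for the remainder of $m'-m$ modulo $g$. Minimality of $g$ gives a).

Finally, if $Q_m=Q_0$ with $m\ge1$, then for all $K,a$

$$W(K)=W(K+\tau me_a)=W(K+\tau me_a+ge_a)=W(K+ge_a),$$

so the channel is of type III. ∎

There are only finitely many distinct $Q_m$. By Hoeffding's inequality, $O(\log\frac1\eta)$ repetitions of a probe identify the distribution with error probability at most $\eta\le1/2$.

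**Lemma 2.** For $\delta\le1/2$, the receiver can compute the sum modulo $g$ of the speakers' binary vectors of length $\ell$ with error probability at most $\delta$ in $O(\ell+\log\frac1\delta)$ channel uses.

*Proof.* Assume $g\ge2$, and let $A\in\mathbb Z_g^{n'\times\ell}$ be uniformly random. For $z\ne0$, the entries of $Az$ are independent and uniform on a nontrivial subgroup. Hence $Az$ has at most $n'/4$ nonzero entries with probability at most $\exp(-n'/8)$. If $n'>8\ell\log g$, we can fix $A$ for which this happens for no $z\neq0$.

Speaker $r$ represents $Ax_r$ by entries in $\{0,\dots,g-1\}$. For each row $j$ and each $s\in[g-1]$, the speakers run probes on the bits $\mathbf 1\{(Ax_r)_j\ge s\}$. The $g-1$ counts add up to $(A\sum_rx_r)_j$ modulo $g$. By Lemma 1a), a constant number of probes recovers this entry with error probability at most $1/16$, independently for different rows.

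Nearest codeword decoding succeeds unless at least $n'/8$ rows are wrong. This has probability at most $\exp(-n'/128)$, so $n'=O(\ell+\log\frac1\delta)$ suffices. ∎

The codes are as follows.

1. **Type I.** Compute all $\ell$ counts modulo $g$ by Lemma 2, and run one further probe per component. Output *false* exactly when the count is $0$ modulo $g$ and the probe lies in the support of $Q_0$. By Lemma 1c), the result is correct whenever the residues are. The length is $O(\ell+\log\frac1\delta)$.

2. **Type II.** For each component, use $O(\log\frac\ell\delta)$ probes to decide whether their distribution is $Q_0$. Lemma 1b) and a union bound give the required reliability.

3. **Non-constant type III, with randomness.** Here $g\ge2$. Each speaker replaces every message bit by its products with $\lceil\log_2\frac{2\ell}\delta\rceil$ independent fair bits. Apply Lemma 2 with error $\delta/2$, and output *true* in a component if one of its sums is nonzero. If some speaker holds $1$ in that component, each sum is nonzero with probability at least $1/2$, independently. The length is $O(\ell\log\frac\ell\delta)$.

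## IV. Analysis

**Theorem 1.** Let the channel be eventually periodic and non-constant. There are $c,C>0$ such that the following holds for all $\ell\ge1$, $0<\delta\le1/20$ and $R\ge C\ell^4/\delta$.

- For type I, $\;c\ell\le n_{\rm cr}\le n_{\rm det}\le C(\ell+\log\frac1\delta)$.
- For type II, $\;c\ell\log\frac\ell\delta\le n_{\rm cr}\le n_{\rm det}\le C\ell\log\frac\ell\delta$.
- For type III, $\;c\ell\log\frac\ell\delta\le n_{\rm cr}\le C\ell\log\frac\ell\delta$ and $n_{\rm det}\ge cR$.

**Corollary 1.** An eventually periodic channel has good disjunction codes if and only if it is of type I. The same is true with common randomness.

For the converse, we fill about half of the components with random messages. These make many of the other components visible only in small, disjoint sets of channel uses, where noise can hide them. The first lemma describes that final situation.

**Lemma 3.** Let $(b_i)_{i\in I}$ be independent fair bits, and let $T_i\subseteq[n]$ be disjoint sets of size at most $D$. Suppose that $Y_1,\dots,Y_n$ are independent given the bits. For $t\in T_i$, let the distribution of $Y_t$ depend only on $b_i$, with overlap at least $\varepsilon$ between its two possibilities. Let all other $Y_t$ be independent of the bits. Then every estimator recovers all bits with probability at most $(1-\varepsilon^D/2)^{|I|}$.

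*Proof.* The pairs $(b_i,Y_{T_i})$ are independent, so the optimal success probability is the product of the individual ones. The two distributions of $Y_{T_i}$ have overlap at least $\varepsilon^D$. The optimal error probability for a fair bit is half the overlap. ∎

The next lemma supplies the disjoint sets. Let $B_1,\dots,B_\ell\subseteq[n]\times\mathcal X$, and let $V_1,\dots,V_\ell$ be subgroups of a finite abelian group $G$. For $S\subseteq[\ell]$, put

$$B_S=\bigcup_{j\in S}B_j,\qquad V_S=\sum_{j\in S}V_j,\qquad S_i=S\cap[i-1].$$

Define

$$T_i=\{t:(t,a)\in B_i\setminus B_{S_i}\text{ for some }a\},\qquad h_i=\frac{|V_{S_i}+V_i|}{|V_{S_i}|},$$

$$D=1+\frac{16(\log|G|+3q^2n)}{\ell}.$$

**Lemma 4.** Let $S$ be a uniformly random subset of $[\ell]$. With probability at least $1/4$, there is $I\subseteq[\ell]\setminus S$ with $|I|\ge\ell/(8D)$ such that the sets $T_i$, $i\in I$, are pairwise disjoint, and $|T_i|\le D$ and $\log h_i\le D$ for all $i\in I$.

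*Proof.* The event $i\in S$ has probability $1/2$ and is independent of $h_i$. Telescoping gives

$$\mathrm E\sum_{i\notin S}\log h_i=\mathrm E\sum_{i\in S}\log h_i=\mathrm E\log|V_S|\le\log|G|.$$

Let $m_t$ count the $i\notin S$ with $t\in T_i$. For fixed $(t,a)$, list the indices $i$ with $(t,a)\in B_i$ in increasing order. Only those preceding every member of $S$ in this list contribute to $m_t$ through $a$. Their number is at least $j$ with probability at most $2^{-j}$, so its second moment is at most $3$. Hence $\mathrm E\,m_t^2\le3q^2$.

For $i\notin S$, put $d_i=\log h_i+\sum_{t\in T_i}m_t$. Then

$$\mathrm E\sum_{i\notin S}d_i\le\log|G|+3q^2n.$$

At least $\ell/2$ indices lie outside $S$ with probability at least $1/2$. By Markov's inequality, with probability at least $1/4$ this holds and also $\sum_{i\notin S} d_i\le4(\log|G|+3q^2n)$. In that event, at least $\ell/4$ indices outside $S$ have $d_i\le D$.

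For each of them, $\log h_i\le D$, $|T_i|\le D$, and $T_i$ meets at most $D$ other sets $T_j$ with $j\notin S$. Greedy selection yields $|I|\ge\ell/(4(D+1))\ge\ell/(8D)$. ∎

Now fix deterministic encoders of length $n$. Form disjoint classes $\mathcal C_1,\dots,\mathcal C_\ell$ of $M=\lfloor R/\ell\rfloor$ nodes each. A node $r\in\mathcal C_i$ will hold either $\emptyset$ or $\{i\}$, and leftover nodes hold $\emptyset$. Let $G=\mathbb Z_g^{[n]\times\mathcal X}$. For $r\in\mathcal C_i$, define a set $A_r$ and an element $u_r\in G$ by

$$A_r=\{(t,a):a=E_r(\emptyset)_t\text{ or }a=E_r(\{i\})_t\},$$

$$u_r(t,a)=\mathbf 1\{E_r(\{i\})_t=a\}-\mathbf 1\{E_r(\emptyset)_t=a\}.$$

Thus $A_r$ records the counts to which $r$ can contribute, and $u_r$ is the change of all residues when $r$ switches from $\emptyset$ to $\{i\}$.

**Lemma 5.** There are sets $J_i\subseteq\mathcal C_i$ with $|\mathcal C_i\setminus J_i|\le Cn^2$ and the following property. Let $B_i=\bigcup_{r\in J_i}A_r$, and let $V_i$ be generated by the $u_r$ with $r\in J_i$.

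Given $S\subseteq[\ell]$, call the nodes of $\bigcup_{i\in S}J_i$ *masks*, and let them choose between their two messages independently and uniformly. Let $v$ be the sum of $u_r$ over the masks with nonempty message. Let $F$ be the event that, for every $(t,a)\in B_S$, at least $\tau$ masks send $a$ at time $t$. Then

$$\mathrm P(F,\ v=v_0)\ge\frac1{2|V_S|}\qquad\text{for every }v_0\in V_S. \tag{2}$$

*Proof.* Choose an integer $L=O(n)$ such that

$$|G|\exp(-L/g^2)\le\frac14,\qquad qn\tau\,2^{-\lfloor L/\tau\rfloor}\le\frac1{4|G|}.$$

Start with $J_i=\mathcal C_i$ and repeat the following steps as long as possible, updating $B_i$ and $V_i$ each time.

- If a pair in $B_i$ belongs to $A_r$ for fewer than $L$ nodes of $J_i$, delete those nodes.
- If a proper subgroup of $V_i$ contains $u_r$ for all but fewer than $L$ nodes of $J_i$, delete the exceptions.

Each step shrinks $B_i$ or at least halves $|V_i|$. Hence at most $Lqn(1+\log_2g)=O(n^2)$ nodes are deleted.

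A nontrivial character $\chi$ of $V_S$ is nontrivial on some $V_i$ with $i\in S$. Therefore $\chi(u_r)\ne1$ for at least $L$ masks. For each of these, $|1+\chi(u_r)|/2\le\cos(\pi/g)\le\exp(-1/g^2)$. Fourier inversion gives

$$\mathrm P(v=v_0)\ge\frac{1-|G|\exp(-L/g^2)}{|V_S|}\ge\frac3{4|V_S|}.$$

For each $(t,a)\in B_S$, at least $L$ masks independently send $a$ at time $t$ with probability at least $1/2$. Form $\tau$ groups of $\lfloor L/\tau\rfloor$ of them. If fewer than $\tau$ send $a$, then some group contains no sender. A union bound shows that $F$ fails with probability at most $1/(4|G|)$, and (2) follows. ∎

**Lemma 6.** For a channel of type II or III, there is $C_1\ge1$ with the following property. If $R\ge C_1\ell\,(n^2+\exp(C_1n/\ell))$, then every $(n,\ell,\delta)$-disjunction code, with or without common randomness, satisfies

$$\delta\ge\frac1{16}\min\{1,\ \ell\exp(-C_1(1+n/\ell))\}. \tag{3}$$

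*Proof.* Let $\mu$ be a positive multiple of $g$ that is not detectable. Let $\varepsilon$ be the smallest positive transition probability. Then $W(K)$ and $W(K+\mu e_a)$ have overlap at least $\varepsilon$ for all $K,a$.

*Step 1: random messages.* Choose $S\subseteq[\ell]$ uniformly. For $i\in S$, each node of $\mathcal C_i$ independently holds $\emptyset$ or $\{i\}$ with equal probability. For $i\notin S$, independently choose a uniform $\mu$-element set $\Lambda_i\subseteq\mathcal C_i$ and a fair bit $b_i$. The nodes of $\Lambda_i$ hold $\{i\}$ if $b_i=1$. All remaining messages are empty.

Correct decoding recovers all $b_i$. This distribution does not depend on the code, so we may fix the common randomness such that the average error probability is at most $\delta$.

Take $J_i,B_i,V_i$ from Lemma 5. Condition on an $S$ for which Lemma 4 provides a set $I$. Here $D=1+O(n/\ell)$. Put $\sigma=q^{2D}\exp(D)$. If $C_1$ is large enough, the hypothesis on $R$ ensures

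$$|J_i|\ge M/2,\qquad M/(2\sigma)\ge2\mu+\tau.$$

*Step 2: nodes that look alike.* For $i\in I$, define the signature of $r\in J_i$ to consist of the coset $u_r+V_{S_i}$ and the restrictions of $E_r(\emptyset)$ and $E_r(\{i\})$ to $T_i$. There are at most $h_iq^{2|T_i|}\le\sigma$ signatures. Fix a set $H_i\subseteq J_i$ of at least $M/(2\sigma)$ nodes with the same signature.

Let $I'=\{i\in I:\Lambda_i\subseteq H_i\}$. The events $i\in I'$ are independent, each with probability at least

$$\Big(\frac{|H_i|-\mu}{M}\Big)^{\mu}\ge(4\sigma)^{-\mu}=:p.$$

Since $g$ divides $\mu$, we have $\sum_{r\in\Lambda_i}u_r\in V_S$ for $i\in I'$.

*Step 3: hiding the residues.* Condition on all remaining choices except the messages of the masks and $b=(b_i)_{i\in I'}$. Up to a fixed additive constant, the vector of all counts modulo $g$ is

$$w=v+\sum_{i\in I'}b_i\sum_{r\in\Lambda_i}u_r\ \in V_S.$$

By (2), for every $b$ and every $w_0\in V_S$,

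$$\mathrm P(F,\ w=w_0\mid b)\ge\frac1{2|V_S|}. \tag{4}$$

On $F$, the truncated count of each pair in $B_S$ equals $\tau$. The masks contribute nothing to a pair $(t,a)\notin B_S$, and the count of such a pair can depend on $b_i$ only if $t\in T_i$. Consequently, on $F$ the output has a product distribution determined by $(w,b)$. For fixed $w$, its factor at time $t$ can depend on $b_i$ only if $t\in T_i$.

*Step 4: overlap.* Fix $w$, $i\in I'$ and $t\in T_i$. Let $K$ and $K'$ be count vectors at time $t$ arising on $F$ with $b_i=0$ and $b_i=1$, respectively, and with the other bits unchanged. All nodes of $\Lambda_i$ switch from the same symbol $a$ to the same symbol $a'$. If $a=a'$, then $W(K)=W(K')$. Otherwise, compare $K'$ with $K+\mu e_{a'}$:

- Their residues agree, since $w$ is fixed and $g$ divides $\mu$.
- Their entries at $a$ are both at least $\tau$, since the nodes of $H_i\setminus\Lambda_i$ send $a$.
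- Their entries at any $a''$ with $(t,a'')\in B_S$ are both at least $\tau$.
- All their other entries are equal.

Thus $W(K')=W(K+\mu e_{a'})$, which has overlap at least $\varepsilon$ with $W(K)$.

*Step 5: conclusion.* Lemma 3 applies for every fixed $w$. By (4), the conditional error probability is at least $\frac12\big(1-(1-\varepsilon^D/2)^{|I'|}\big)$. We average over the $\Lambda_i$ and $S$, and use $1-\exp(-x)\ge\frac12\min\{1,x\}$ to get

$$\delta\ge\frac18\Big(1-\big(1-p\varepsilon^D/2\big)^{\ell/(8D)}\Big)\ge\frac1{16}\min\Big\{1,\frac{\ell p\varepsilon^D}{16D}\Big\}.$$

Since $p\varepsilon^D/(16D)\ge\exp(-O(D))$, this gives (3) for large enough $C_1$. ∎

**Lemma 7.** For a non-constant channel of type III, $n_{\rm det}\ge cR$ for all $R$, $\ell$ and $\delta<1/2$.

*Proof.* Let $d=(q-1)n$. Let $z_r(x)\in\{0,1\}^d$ indicate which non-silent symbol node $r$ sends at each time when it holds $x$. The output distribution depends only on $\sum_rz_r(x_r)$ modulo $g$. Since $\delta<1/2$,

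$$\sum_rz_r(x_r)\bmod g\quad\text{determines}\quad\bigcup_rx_r. \tag{5}$$

In particular, no nonempty subfamily of the $R$ vectors $z_r(\{1\})-z_r(\emptyset)$ sums to zero in $\mathbb Z_g^d$. In a finite abelian group $\Gamma$ of exponent $g$, a sequence with this property has length less than $g(1+\log(|\Gamma|/g))$. This is a theorem of van Emde Boas and Kruyswijk; see [12, Theorem 1.1]. Hence $R<g(1+d\log g)$. ∎

*Proof of Theorem 1.* The upper bounds were obtained in Section III, and Lemma 7 gives $n_{\rm det}\ge cR$ for type III. If one node holds a uniformly random message and the others hold $\emptyset$, any decoder succeeds with probability at most $|\mathcal Y|^n2^{-\ell}$. Thus $n_{\rm cr}\ge c\ell$.

It remains to prove $n_{\rm cr}\ge c\ell\log\frac\ell\delta$ for types II and III. We may assume $n\le C_1^{-1}\ell\log\frac\ell\delta$. Then $n^2\le\ell^3/\delta$ and $\exp(C_1n/\ell)\le\ell/\delta$, so Lemma 6 applies when $R\ge2C_1\ell^4/\delta$. Since $\delta<1/16$, inequality (3) yields

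$$\frac n\ell\ge\frac1{C_1}\log\frac{\ell}{16\delta}-1. \tag{6}$$

This proves the claim when $\ell/\delta$ exceeds a constant. Otherwise $\ell\log\frac\ell\delta$ is bounded, and the claim follows from $n\ge1$. ∎

**Remark 2.** For type I, combining our code with [1, Corollary 1] identifies $k$ active nodes with error probability at most $2\delta$ in $O(k\log\frac R\delta)$ channel uses. This needs only $R\ge2q(\tau+g)$. Our lower bounds concern codes that work for all messages, as Definition 1 requires. They do not apply to detection schemes that exploit the small number of active nodes within the channel code.

## V. Coding Disjunctions over Modular Adder Channels

A modular adder computes sums at a rate independent of $R$. For disjunctions, almost all of this gain disappears, even with nonlinear encoders and arbitrarily long messages. Let $H_2$ be the binary entropy function in bits.

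**Theorem 2.** Let the channel be of type III with period $g\ge2$ a prime power. If $R\ge2(g-1)$ and $\delta<1/2$, every deterministic $(n,\ell,\delta)$-disjunction code satisfies

$$\ell\le\log_2R+(q-1)\,n\,H_2\Big(\frac{g-1}R\Big). \tag{7}$$

Moreover, for all $R\ge C$, $\ell\ge1$ and $0<\delta<1/2$,

$$c\,\frac{R\ell}{\log R}\le n_{\rm det}\le C\Big(R\ell+\log\frac1\delta\Big). \tag{8}$$

**Corollary 2.** Over the noiseless binary XOR channel with $R\ge2$ nodes, the best rate $\ell/n$ of deterministic disjunction codes as $\ell\to\infty$ lies between $1/R$ and $H_2(1/R)$.

*Proof of Theorem 2.* Let $g$ be a power of the prime $p$, and keep the notation of Lemma 7. By Lucas' theorem, the functions $y\mapsto\binom y\alpha\bmod p$ for $0\le\alpha<g$ are well defined on $\mathbb Z_g$. Their evaluation matrix is unitriangular, so they form a basis of the functions $\mathbb Z_g\to\mathbb F_p$.

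If $y$ is a sum of bits, then $\binom y\alpha$ is the elementary symmetric polynomial of degree $\alpha$ in these bits. Hence every $\mathbb F_p$-valued function of $\sum_rz_r\bmod g$ is a multilinear polynomial of degree at most $(g-1)d$ in the entries of $z_1,\dots,z_R$. Each of its monomials has degree at most $\Delta=(g-1)d/R$ in the variables of some node.

Let $\mathcal V_r$ be the space of functions of $x$ that are polynomials of degree at most $\Delta$ in $z_r(x)$. For $U\subseteq[\ell]$, let $\varphi_U(x)=\mathbf 1\{x\subseteq U\}$. We claim that $\varphi_U\in\mathcal V_r$ for some $r$.

Otherwise, choose linear functionals $\lambda_r$ that vanish on $\mathcal V_r$ and satisfy $\lambda_r(\varphi_U)=1$. By (5), the function

$$\prod_r\varphi_U(x_r)=\mathbf 1\Big\{\bigcup_rx_r\subseteq U\Big\}$$

is a polynomial of the kind just described. The functional $\lambda_1\otimes\dots\otimes\lambda_R$ maps this function to $1$ but maps each of its monomials to $0$. This contradiction proves the claim.

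The $2^\ell$ functions $\varphi_U$ are linearly independent, since their evaluation matrix is unitriangular in any order extending inclusion. Therefore

$$2^\ell\le\sum_r\dim\mathcal V_r\le R\sum_{j\le\Delta}\binom dj\le R\,2^{dH_2((g-1)/R)},$$

which is (7).

The lower bound in (8) follows from (7) if $\ell\ge2\log_2R$, and from Lemma 7 otherwise. For the upper bound, apply Lemma 2 to vectors of length $R\ell$ in which each node places its message in a block of its own. ∎

## VI. Coding Disjunctions over Noisy Channels without Symmetry

We now allow the output distribution to be an arbitrary function of the input tuple in $\mathcal X^R$. No relation between channels with different numbers of nodes is assumed.

**Theorem 3.** Fix finite alphabets $\mathcal X,\mathcal Y$ and $\varepsilon>0$. There is $c>0$ such that, for all $\ell\ge1$ and $0<\delta\le1/20$, there is $R_0$ with the following property. If a channel has $R\ge R_0$ nodes and any two of its output distributions have overlap at least $\varepsilon$, then

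$$n_{\rm det}\ge c\,\ell\log\frac\ell\delta .$$

We use the dual Ramsey theorem of Graham and Rothschild [13]. For all $j\le m$ and any finite number of colors, there is $R'$ with this property: whenever the partitions of $[R']$ into $j$ nonempty blocks are colored, some partition into $m$ nonempty blocks has all its coarsenings with $j$ blocks in one color. Applying it successively gives this conclusion for all $j\le m$ at once, with one color for each $j$. We order the blocks of a partition by their least elements.

*Proof.* Consider a code with $n\le\ell\log\frac\ell\delta$. Divide the set of distributions on $\mathcal Y$ into finitely many cells of total variation diameter at most $\delta/n$.

At least $R/q^{n(\ell+1)}$ nodes use the same codewords $f_0,f_1,\dots,f_\ell$ for the messages $\emptyset,\{1\},\dots,\{\ell\}$. Select $R'$ of them, where $R'$ is specified below, and give all other nodes the message $\emptyset$.

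Color a partition of the selected nodes into $j\le\ell+1$ blocks as follows. For every $t\in[n]$ and $(a_1,\dots,a_j)\in\mathcal X^j$, record the cell containing the output distribution at time $t$ when the blocks send $a_1,\dots,a_j$. The number of colors is bounded in terms of $\ell$, $\delta$ and the alphabets. We can therefore choose $R'$, and then $R_0$, so that there is a partition $\Lambda_0,\dots,\Lambda_\ell$ whose coarsenings have a color depending only on their number of blocks.

For $U\subseteq[\ell]$, give the nodes of $\Lambda_i$ the message $\{i\}$ if $i\in U$, and give all others $\emptyset$. The union is $U$. Grouping the selected nodes by their symbols at time $t$ produces a coarsening. Its blocks, in order, send the distinct symbols of the sequence

$$f_{0,t},\ (f_{i,t})_{i\in U}$$

in order of first appearance. The cell of the output distribution thus depends only on $t$ and this list of distinct symbols.

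In each cell that occurs, fix one output distribution of the channel and substitute it for all the others. Overlaps remain at least $\varepsilon$, and the error probability for each $U$ is now at most $2\delta$.

Apply Lemma 4 with trivial $G$ and $B_i=\{(t,f_{i,t}):t\in[n]\}$, and fix $S$ and $I$ as in its conclusion. Let $U=S\cup\{i\in I:b_i=1\}$ with independent fair bits $b_i$. If $t\notin T_i$, the symbol $f_{i,t}$ already appears at an earlier index in $S$, so $b_i$ does not affect the list at time $t$. Lemma 3 gives

$$2\delta\ge1-\big(1-\varepsilon^D/2\big)^{\ell/(8D)}\ge\frac12\min\Big\{1,\frac{\ell\varepsilon^D}{16D}\Big\},$$

where $D=1+48q^2n/\ell$. This implies (3) with a constant $C_1$ depending only on $q$ and $\varepsilon$. The claim follows as in (6). ∎

**Remark 3.** Consider the additive channel of [1] with inputs $\{0,\sqrt P\}$ and independent, identically distributed Gaussian noise. Follow it by a fixed quantizer with finitely many intervals, at least two. The top interval always has probability bounded away from zero, so Theorem 3 applies. Repetition attains the bound, because any transmission raises this probability above its value under silence by a fixed amount. Hence, for such a receiver and sufficiently many nodes, repetition is optimal among deterministic codes up to a constant factor.

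**Remark 4.** Several questions are not settled here. Theorem 1 does not determine the rates for type II when $R$ is fixed and $\ell\to\infty$. For deterministic codes of type III, a factor $\log R$ remains open for prime power periods, and for other periods we prove only $n_{\rm det}\ge cR$. The threshold $R_0$ in Theorem 3 comes from Ramsey theory and is very large. Channels with infinite alphabets are outside our classification.

## References

[1] M. Frey, I. Bjelaković and S. Stańczak, "User activity detection via group testing and coded computation," arXiv preprint, January 2017.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] C.-Y. Wang, S.-W. Jeon and M. Gastpar, "Interactive computation of type-threshold functions in collocated broadcast–superposition networks," arXiv:1310.2860.

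[5] N. Karamchandani, U. Niesen and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059.

[6] K. Efremenko, G. Kol and R. R. Saxena, "Noisy beeps," in *Proc. ACM PODC*, 2020.

[7] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in *Proc. Computational Complexity Conference*, 2019.

[8] E. Croot, V. F. Lev and P. P. Pach, "Progression-free sets in $\mathbb Z_4^n$ are exponentially small," *Ann. of Math.*, vol. 185, 2017.

[9] J. S. Ellenberg and D. Gijswijt, "On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression," *Ann. of Math.*, vol. 185, 2017.

[10] J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin and C. Umans, "On cap sets and the group-theoretic approach to matrix multiplication," arXiv:1605.06702.

[11] L. M. Lovász and L. Sauermann, "A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$," arXiv:1804.08837.

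[12] W. R. Alford, A. Granville and C. Pomerance, "There are infinitely many Carmichael numbers," *Ann. of Math.*, vol. 139, 1994.

[13] R. L. Graham and B. L. Rothschild, "Ramsey's theorem for $n$-parameter sets," *Trans. Amer. Math. Soc.*, vol. 159, 1971.
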